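# Closed-form UCB: Which stochastic multi-armed bandit problems have an optimal index formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a bandit index given by a finite formula can attain the Lai–Robbins lower bound. A formula may use arithmetic, comparisons, roots of polynomials, and arbitrary tame (o-minimal) special functions of one variable. This covers UCB1, the Bernoulli Hellinger-UCB index and standard feedforward neural networks. For three or more arms in a regular one-parameter exponential family, we prove that an optimal formula exists if and only if the cumulant function is algebraic or solves Jacobi's differential equation. An optimal elementary formula exists if and only if it is algebraic. Thus Gaussian rewards have an elementary optimal index, Poisson rewards need a special function such as Lambert's $W$, and Bernoulli rewards have no optimal formula at all. Neither does any other bounded family. In these cases every consistent formula misses the bound at almost every instance, and tuning its constants cannot close the gap. Tameness is essential: one oscillating term gives an optimal Bernoulli index without root finding.

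**Keywords:** Multi-armed bandit problem, Upper Confidence Bound, Closed form, O-minimality, Differential algebra

## 1 Introduction

### 1.1 Stochastic multi-armed bandit problem

An agent repeatedly pulls one of $K$ arms. Arm $i$ pays i.i.d. rewards with unknown mean $\mu_i$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds. The pseudo-regret is
$$\bar R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$
A policy is *consistent* if $\bar R_T=o(T^a)$ for every $a>0$ and every instance. For an exponential family, let $d(x,y)$ be the Kullback–Leibler divergence between the members with means $x$ and $y$.

**Theorem 1.1** (Lai and Robbins [1])**.** For a consistent policy, every suboptimal arm $i$ and every $\epsilon>0$,
$$\mathbb P\Big\{N_i(T)\ge\frac{(1-\epsilon)\log T}{d(\mu_i,\mu^*)}\Big\}\to1,\qquad\text{and hence}\qquad\liminf_{T\to\infty}\frac{\bar R_T}{\log T}\ge C^*:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d(\mu_i,\mu^*)}.$$

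A policy is *optimal* if $\bar R_T/\log T\to C^*$ at every instance. Agrawal [2] gave optimal indices based on the sample mean, and Katehakis and Robbins [3] gave an explicit one for Gaussian rewards. UCB1 [4] is explicit but is not optimal for Bernoulli rewards. KL-UCB [5, 6] is optimal but solves an equation for each arm. IMED [7] avoids that equation by letting each arm read the best empirical mean. Gore and Kalyanakrishnan [8] recently proved lower bounds for indices with restricted information. We restrict the computation instead.

### 1.2 Closed-form problem in recommender systems

Yang, Wang and Mullhaupt [9] describe a cold-start system that must score about 10,000 items in 10 milliseconds. They propose Hellinger-UCB as an index that has a closed form and also reaches the lower bound. Their bound has order $\log T$, but not the constant $C^*$.

Others have had the same goal. Liu, Wang, Buccapatnam and Shroff [10] study the problem of finding a low-complexity optimal UCB, which they attribute to [6]. They give several closed-form indices, including a Hellinger one, and come within $\epsilon$ of the optimal divergence at cost $O(\log(1/\epsilon))$. Maes, Wehenkel and Ernst [11] search for index formulas by computer. To our knowledge, no earlier result excludes an exactly optimal formula for any exponential family. We decide the question for every regular family.

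Impossibility theorems for particular equations go back to Liouville; see Rosenlicht [12] and, for Lambert's $W$, [13]. Superpositions of analytic functions of one variable were studied by Ostrowski [14] and Beloshapka [15]. Such results do not settle our question. An optimal index need not equal the KL-UCB index or be a confidence bound, and it only has to rank arms correctly as $t\to\infty$.

Our proof borrows three ideas: movable branch points of differential equations (Fuchs and Poincaré; see [16]), independence of distinct solutions (as in [17]), and the easy case of the ruled residue theorem [18].

## 2 Setup And Notations

Rewards $y$ have density $\exp(\theta y-\psi(\theta))$ with respect to a fixed nondegenerate measure. The family is *regular*: its natural parameter space $\Theta$ is an open interval. The cumulant function $\psi$ is analytic and strictly convex. The means form the interval $M=\psi'(\Theta)$, and an instance is a point of $M^K$. With $\psi^*$ the convex conjugate,
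$$d(x,\psi'(\theta))=\psi^*(x)-x\theta+\psi(\theta).\tag{2.1}$$

An *index* is a real function $I(x,n,t)$. Its policy pulls each arm once. In round $t+1$ it then pulls an arm maximizing $I(\hat\mu_i(t),N_i(t),t)$, where $\hat\mu_i$ is the empirical mean. Ties are broken by a fixed order or uniformly at random. We assume no continuity or monotonicity.

Put $\xi(t)=\log t+3\log\log t$. The KL-UCB index is $U(x,\xi(t)/n)$, where
$$U(x,r)=\sup\{y\in\overline M:d(x,y)\le r\}.$$
It is optimal in every regular family [6, Theorem 1].

Fix any o-minimal structure on the real field that defines $\exp$ and all analytic functions restricted to compact boxes [19, 20]. We call its definable sets and functions *tame*. Tame sets are closed under Boolean operations and projections, and a tame subset of $\mathbb R$ is a finite union of points and intervals. Informally, tame functions do not oscillate forever. The functions $\log$, $\arctan$ and $W$ are always tame. The structure can be chosen to include the Gamma function on $(0,\infty)$ and the normal distribution and quantile functions [21, 22]. Our results hold for every choice.

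**Definition 2.1.** An index has a *closed form* if it is computed from $x,n,t$ by a finite sequence of gates of two kinds:

1. a semialgebraic function of any number of earlier values, which includes arithmetic, real constants, branching and roots of polynomials;
2. $g(u,t)$, where $u$ is one earlier value and $g$ is tame.

The form is *elementary* if its gates of the second kind are $\exp$, $\log$, $\arctan$, $\sin$ on a bounded interval, or tame functions of $t$ alone. Partial functions are extended by zero. In a *tunable* closed form $I_\lambda$, the argument $t$ of these gates is replaced by $(t,\lambda)$ with $\lambda\in\mathbb R^m$.

For example, a fixed number of Newton or bisection steps for Bernoulli KL-UCB is elementary. A fixed network architecture with ReLU, sigmoid or tanh units is a tunable closed form, with weights $\lambda$.

## 3 The Classification

### 3.1 Main theorem

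We call $\psi$ *algebraic* if $P(\theta,\psi(\theta))\equiv0$ for a nonzero polynomial $P$. A *Jacobi equation* is
$$(\ell_1+\theta\,\ell_0)\,\psi'=\ell_2+\psi\,\ell_0,\tag{3.1}$$
where $\ell_0$ is a linear and $\ell_1,\ell_2$ are affine real functions of $(\theta,\psi)$, not all zero. It says that the graph of $\psi$ is tangent to a one-parameter group of projective transformations.

**Theorem 3.1.** Let $K\ge3$.

(a) An optimal index with a closed form exists if and only if $\psi$ is algebraic or solves a Jacobi equation.

(b) An optimal index with an elementary closed form exists if and only if $\psi$ is algebraic.

Whenever such an index exists, KL-UCB is one.

*Proof.* Appendix A gives the proof. ∎

The argument for necessity has three parts. First, optimality forces the level curves of the index to converge to those of $U$. Their slopes reveal a solution $\theta$ of $\psi(\theta)=p\theta+q$. Second, every limit of this kind can be obtained from algebraic equations and first-order linear differential equations along curves. Third, linear equations cannot create the branching that occurs when the line $p\theta+q$ becomes tangent to the graph. A projective symmetry turns out to be the only way to avoid that branching.

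### 3.2 Suboptimality of closed forms

When optimality fails, it fails almost everywhere, and it fails uniformly over all tunings.

**Theorem 3.2.** Let $K\ge3$, and suppose $\psi$ is not algebraic and solves no Jacobi equation.

(a) Every consistent closed-form index has
$$\limsup_{T\to\infty}\frac{\bar R_T}{\log T}>C^*$$
at all instances outside a nowhere dense set of Lebesgue measure zero.

(b) For every tunable closed form $I_\lambda$ and every nonempty open set $\mathcal O$ of instances, there is an $\epsilon>0$ with the following property. Whenever $I_\lambda$ is consistent, some instance in $\mathcal O$ has $\limsup_T\bar R_T/\log T>C^*+\epsilon$.

For elementary forms, both statements hold as soon as $\psi$ is not algebraic.

*Proof.* This is also proved in Appendix A. ∎

## 4 Examples

### 4.1 Setting 1: Bernoulli and other bounded rewards

**Corollary 4.1.** If the rewards are bounded and $K\ge3$, then no closed-form index is optimal, and Theorem 3.2 applies.

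*Proof.* The function $e^\psi$ is entire of exponential type. If it had finitely many zeros, Hadamard's theorem would give $e^\psi=P(\theta)e^{a\theta}$ with $P$ a polynomial and $a$ real. Boundedness on the imaginary axis would make $P$ constant and the family degenerate. So $\psi'$ is meromorphic on $\mathbb C$ and has infinitely many simple poles. In particular, $\psi$ is not algebraic.

Suppose (3.1) holds. Continuing repeatedly around a pole adds infinitely many different constants to $\psi$, while $\theta$ and $\psi'$ are unchanged. Hence (3.1) holds with $\psi$ replaced by an indeterminate. Then $\psi'$ is rational, a contradiction. ∎

The proof applies whenever $\psi'$ is meromorphic on $\mathbb C$ with infinitely many simple poles.

### 4.2 Setting 2: Poisson and gamma rewards

The Poisson cumulant $e^\theta$ solves $\psi'=\psi$. The gamma cumulant $-a\log(-\theta)$ solves $\theta\psi'=-a$. Neither is algebraic. For $x>0$, the respective optimal closed forms come from
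$$U(x,r)=-x\,W_{-1}(-e^{-1-r/x}),\qquad U(x,r)=\frac{-x}{W_0(-e^{-1-r/a})}.$$

### 4.3 Summary of the examples

The six families with quadratic variance function [23] fall into three classes.

| Rewards | $\psi(\theta)$ | Optimal elementary index | Optimal closed-form index |
|---|---|---|---|
| Gaussian | $a\theta^2$ | Yes | Yes |
| Poisson | $e^\theta$ | No | Yes |
| Gamma | $-a\log(-\theta)$ | No | Yes |
| Bernoulli, binomial | $a\log(1+e^\theta)$ | No | No |
| Negative binomial | $-a\log(1-e^\theta)$ | No | No |
| Hyperbolic secant | $-a\log\cos\theta$ | No | No |

## 5 Application: Low-latency ranking with cold start

### 5.1 The Hellinger-UCB index

For Bernoulli clicks, the index of [9] with exploration constant $c>0$ is
$$\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt x+\arccos t^{-c/n}\Big\}\Big).$$
This form is elementary. So no choice of $c$ makes it optimal, and neither does any closed-form correction. Theorem 3.1 of [9] asserts logarithmic regret for all $c>1/4$. That assertion fails below $1/2$, by the usual under-exploration argument (compare [24]).

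**Proposition 5.1.** For $0<c<1/2$, Hellinger-UCB has polynomial regret on some Bernoulli instance.

*Proof.* Choose $0<v<\mu_2<\mu_1<1$ so close together that $\beta=2c\log(1-\mu_1)/\log(1-v)<1$. Give any other arms smaller means. Let $n=\lceil2c\log T/|\log(1-v)|\rceil$.

With probability at least $(1-\mu_1)T^{-\beta}$, the first $n$ rewards of arm 1 are zero. After these pulls its index is $1-t^{-2c/n}\le v$ for all $t\le T$. Independently, with a fixed positive probability, all empirical means of arm 2 exceed $v$. On both events arm 1 is pulled at most $n$ times. Hence $\bar R_T=\Omega(T^{1-\beta})$. ∎

### 5.2 An optimal index without root finding

Tameness cannot be dropped from Definition 2.1. Let $(v_t)$ be a sequence in $M$ that visits every open subinterval with bounded gaps between visits. For Bernoulli rewards, $v_t=\sin^2t$ works. Each arm tests only the current candidate:
$$I(x,n,t)=\begin{cases}v_t,&\text{if }v_t>x\text{ and }n\,d(x,v_t)\le\xi(t),\\ x,&\text{otherwise.}\end{cases}\tag{5.1}$$

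**Proposition 5.2.** For $K\ge3$, the index (5.1) is optimal in every regular family.

*Proof.* We adapt the analysis of KL-UCB [5, 6]. Let arm 1 be optimal, and let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$. Fix $\epsilon>0$ and $u<v<\mu^*$ with $\mu_i+\epsilon<u$ for all suboptimal $i$.

For suboptimal $i$, let $\Gamma_i$ be the last $n$ with $\hat\mu_{i,n}>\mu_i+\epsilon$. For optimal $i$, let it be the last $n$ with $\hat\mu_{i,n}\le u$. Put $\Gamma_i=0$ if there is no such $n$. These variables are integrable by Chernoff's bound.

Let $V$ be the supremum of $0$ and the numbers $n\,d(\hat\mu_{1,n},v)$ with $\hat\mu_{1,n}\le v$. For $x\le v$ we have $d(x,\mu^*)\ge d(x,v)+d(v,\mu^*)$, so
$$\mathbb P\{V>w\}\le\sum_ne^{-w-n\,d(v,\mu^*)}.$$
Hence the number $\Gamma_0$ of times $t$ with $\xi(t)<V$ is integrable. At every other time with $v_t\in(u,v)$, the index of arm 1 exceeds $u$.

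Up to time $t$, a suboptimal arm $i$ is pulled with index above $u$ at most $\Gamma_i+\xi(t)/d(\mu_i+\epsilon,u)$ times. The optimal arms therefore receive at least $\eta t-O(1)-\sum_{i=0}^K\Gamma_i$ pulls, for a constant $\eta>0$. After an integrable time, some optimal arm has $N_i>\Gamma_i$. From then on the largest index always exceeds $u$. Thus every suboptimal arm satisfies
$$\mathbb E[N_i(T)]\le\frac{\xi(T)}{d(\mu_i+\epsilon,u)}+O(1).$$
Let $\epsilon\downarrow0$ and $u\uparrow\mu^*$. ∎

## 6 Conclusion

An optimal closed-form index exists exactly when the graph of the cumulant function is algebraic or has a continuous projective symmetry. No bounded family has either property. An optimal click-ranking rule must therefore leave Definition 2.1, for example through unbounded iteration, randomization, information from other arms, or an oscillating term as in (5.1).

Our lower bounds concern horizon-free indices and $K\ge3$. They do not cover a formula designed only for two arms, where each arm can infer the other's count from $t$. We also leave open how fast the gap in Theorem 3.2(b) shrinks as the formula grows.

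## Appendix A. Proof of Theorems 3.1 and 3.2

**Existence.** If $\psi$ is algebraic, then $\psi$ and $U$ are semialgebraic, so KL-UCB is elementary. If $\psi$ solves (3.1), KL-UCB has a closed form by Lemma B.7.

**Scores and frozen triples.** On the region $\{(x,\theta)\in M\times\Theta:x<\psi'(\theta)\}$ we also use the coordinates
$$p=x,\qquad q=\psi(\theta)-x\theta.$$
Consider an arm of mean $x$, sampled at the Lai–Robbins rate against the best mean $\psi'(\theta)$. By (2.1), its index is
$$S_t(x,\theta)=I\Big(p,\ \frac{\log t}{q+\psi^*(p)},\ t\Big).\tag{A.1}$$
We always work inside compact subsets, where $\psi$ and $\psi^*$ are tame. A *score* is any function computed from $p,q,t$ by finitely many gates. It is *elementary* if it uses only elementary gates and tame functions of $p$.

A triple $(x,x',\theta)$ with $x\ne x'$ is *$\eta$-frozen at $t$* if $S_t(z)-S_t(z')$ has one sign ($+$, $-$ or $0$) for all $z,z'$ within sup-distance $\eta$ of $(x,\theta),(x',\theta)$ respectively. It is *frozen* if, for some $\eta>0$, it is $\eta$-frozen at all large $t$. It *belongs* to an instance if $x,x'$ are means of suboptimal arms and $\psi'(\theta)=\mu^*$. We use only instances with distinct means.

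**Claim.** Suppose a score has a nonempty open set of triples, none of which is frozen. Then $\psi$ is algebraic or solves (3.1). If the score is elementary, then $\psi$ is algebraic.

To prove this, assume $\psi$ is not algebraic. Lemmas B.2 and B.3 place the function $\theta(p,q)$ in a finite tower of Liouvillian extensions of $k=\overline{\mathbb C(p,q)}$.

We have $\theta\notin k$. Otherwise, counting transcendence degrees, $p$ would be algebraic over $\mathbb C(\theta,\psi(\theta))$. But the derivation $\partial_p-\theta\partial_q$ kills that field and does not kill $p$.

So $\theta$ first appears at some step of the tower. By Lemma B.5, the derivation of that step is not $\partial_q$, so the score is not elementary. By Lemma B.6, $\psi$ solves (3.1). This proves the Claim.

**Theorem 3.2(a) and necessity in Theorem 3.1.** The triples that are not frozen form a locally tame set. By the Claim it has empty interior, so it is nowhere dense and null. By Lemma B.1, if a consistent index attains $C^*$ at an instance, then no triple belonging to that instance is frozen. Locally, such a triple is a coordinate projection of the instance followed by a diffeomorphism. Both conclusions follow.

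**Theorem 3.2(b).** Suppose no $\epsilon$ works. Fix a compact box $Q$ of triples belonging to instances in $\mathcal O$. For small $\eta$, apply Lemma B.1 to a finite $\eta$-net of $Q$, taking the least of the resulting values of $\epsilon$. This gives a pair $(\lambda,t)$ for which no net point is $\eta$-frozen at $t$. Then no triple of $Q$ is $2\eta$-frozen at $t$.

This is a tame condition on $(\eta,\lambda,t)$. Definable choice [19, Chapter 6] gives tame functions $\lambda(s),t(s)$ satisfying it with $2\eta=1/s$ for all large $s$. Substituting them into (A.1) gives a score with time variable $s$, which is elementary if $I_\lambda$ is. It has no frozen triple in $Q$, contrary to the Claim. ∎

## Appendix B. The supporting lemmas

We use the following consequence of cell decomposition [19].

**(T)** Given finitely many tame functions of $(z,t)$, every open box of points $z$ contains an open box $B$ such that the functions are $C^2$ and have constant signs on some cylinder $B\times(t_0,\infty)$.

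Also, a tame function has a tame pointwise limit in $[-\infty,\infty]$ as $t\to\infty$.

### From regret to level curves

**Lemma B.1.** Let a triple belong to an instance, and let $\eta>0$ be small. There is an $\epsilon>0$, independent of the index, with the following property. If a closed-form index is consistent and has $\limsup_T\bar R_T/\log T\le C^*+\epsilon$ at this instance, then for all large $t$ the triple is not $\eta$-frozen at $t$.

*Proof.* Otherwise, by tameness, the triple is $\eta$-frozen with the same sign at all large $t$. Call its two arms $2$ and $3$, and put $d_i=d(\mu_i,\mu^*)$. Then $d_2\ne d_3$.

By Theorem 1.1, the negative part of $N_i(t)/\log t-1/d_i$ tends to zero in mean for every suboptimal arm. Hence
$$\limsup_t\ \mathbb E\,\big|N_i(t)/\log t-1/d_i\big|\le\epsilon/\Delta_i.$$
Consider the time window $[T,T^{1+\gamma}]$. With probability $1-O(\sqrt\epsilon)-o(1)$, these deviations are at most $\sqrt\epsilon$ at both ends, for $i=2,3$.

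Choose first $\gamma$ and then $\epsilon$ small. The counts are monotone and the empirical means converge. So for large $T$, the following two statements hold together with probability at least $1/2$.

- Throughout the window, the indices of arms 2 and 3 equal $S_t(z)$ and $S_t(z')$ for points $z,z'$ in the two $\eta$-neighborhoods. Here we use that $(x,\theta)\mapsto(x,1/d(x,\psi'(\theta)))$ is a local diffeomorphism.
- Arm $i\in\{2,3\}$ is pulled $(\gamma/d_i+O(\sqrt\epsilon))\log T$ times in the window.

In particular both arms are pulled, and their numbers of pulls differ by at least a constant times $\log T$.

If the frozen sign is nonzero, or ties follow a fixed order, one of the two arms cannot be pulled at all. This is a contradiction. In the remaining case the sign is zero and ties are random. The difference of the two pull counts, taken over rounds where these indices are equal, is then a martingale with variance $O(\log T)$. It is $o(\log T)$ in probability, again a contradiction. ∎

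**Lemma B.2.** If an open box of triples contains no frozen triple, then $\partial_pS_t/\partial_qS_t\to\theta$ on some open box of points $(x,\theta)$.

*Proof.* Let the box of triples be $X\times X'\times Y$. In the coordinates $(x,\theta)$ we have $\partial_x=\partial_p-\theta\partial_q$ and $\partial_\theta=(\psi'(\theta)-x)\partial_q$. So it suffices to find a box where $\partial_xS_t/\partial_\theta S_t\to0$. If there is none, (T) lets us shrink $X\times Y$ until one of two cases holds on a cylinder.

*Case 1: both derivatives vanish.* Then $S_t$ equals a constant $m_t$ on $X\times Y$. By (T), $S_t-m_t$ has constant sign on a cylinder over a sub-box of $X'\times Y$. This gives a frozen triple.

*Case 2: $|\partial_\theta S_t|<C|\partial_xS_t|$ for a constant $C$.* Let $m_t$ be the value of $S_t$ at the center $(x_0,\theta_0)$ of $X\times Y$. Within this box, $S_t-m_t$ has fixed opposite signs on the two sectors $\pm(x-x_0)>C|\theta-\theta_0|$. Shrink $Y$ about $\theta_0$ so that both sectors contain points at every height $\theta\in Y$. By (T), $S_t-m_t$ has constant sign on a cylinder over a sub-box of $X'\times Y$. One of the sectors has a different sign. Pairing points at the same height gives a frozen triple. ∎

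### Limits of closed forms

Let $B$ be the box from Lemma B.2. Choose an ultrafilter of tame subsets of $B$ that contains all the dense open ones. "Generically" means "on a member of this ultrafilter". Tame sets with empty interior are nowhere dense, so the interior of a member is a member.

Let $\Omega$ consist of the complex-valued tame functions on $B$, modulo generic equality. Let $\mathcal H$ consist of the complex-valued tame functions of $(z,t)$, modulo equality for generic $z$ and all sufficiently large $t$, depending on $z$.

Both are algebraically closed fields, since roots of polynomials can be chosen semialgebraically. By cell decomposition, $\partial_p$ and $\partial_q$ act on them as commuting derivations. Their common kernel in $\Omega$ is $\mathbb C$. A *differential* subfield or embedding is one that respects both derivations.

The elements of $\mathcal H$ with a generically finite limit as $t\to\infty$ form a valuation ring. Its residue field is $\Omega$, and the residue map is the limit. Both derivations preserve this ring and commute with the limit. Indeed, if $g_t\to0$ on an open set, then $\partial g_t\to0$ generically. Otherwise, taking $g$ real, (T) gives a cylinder on which $\partial g_t$ has one sign and is bounded away from zero. That contradicts the mean value theorem.

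We use three standard facts in characteristic zero [25].

- **(F1)** A subfield $F$ stable under a derivation $D$ is linearly disjoint from $\ker D$ over $F\cap\ker D$. Elements are linearly dependent over $\ker D$ exactly when their Wronskian vanishes.
- **(F2)** Derivations extend uniquely to algebraic extensions. Hence they commute with conjugations and traces.
- **(F3)** Over an algebraically closed field, algebraically independent extensions are linearly disjoint, and tensor products of domains are domains.

Call $F'$ *$D$-Liouvillian* over $F$ if it is the union of a chain $F=G_0\subseteq G_1\subseteq\cdots$ of $D$-stable fields with
$$G_{l+1}=\overline{G_l(z_l)},\qquad Dz_l=\alpha_lz_l+\beta_l,\qquad\alpha_l,\beta_l\in G_l.$$
A bar over a field denotes its algebraic closure. Recall that $k=\overline{\mathbb C(p,q)}\subset\Omega$.

**Lemma B.3.** There are algebraically closed differential fields $k=F_0\subseteq\dots\subseteq F_m\subseteq\Omega$ with $\theta\in F_m$. Each $F_{j+1}$ is $D_j$-Liouvillian over $F_j$, for some nonzero $D_j\in F_j\partial_p+F_j\partial_q$. For an elementary score, every $D_j$ can be taken to be $\partial_q$.

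*Proof.* We first build such a tower in $\mathcal H$, one gate at a time, starting from $k$. We treat $t$ itself as a gate of the second kind. A semialgebraic gate is piecewise algebraic in its inputs, so it adds nothing.

Consider a gate $w_0=g(u,t)$, and write $\mathrm d$ for the differential in $(p,q)$. If $\mathrm du=0$, then $\mathrm dw_0=0$, and we take $D=\partial_q$.

Otherwise choose $D=a\partial_p+b\partial_q$ over the current field with $Du=0$. Scale it so that $a,b$ lie in the valuation ring and one of them is $1$. Since $w_0$ is constant on the level curves of $u$, we have $\mathrm dw_0=w_1\mathrm du$ for some $w_1\in\mathcal H$. Applying $\mathrm d$ gives $\mathrm dw_1\wedge\mathrm du=0$. Inductively, there are $w_l$ with $\mathrm dw_l=w_{l+1}\mathrm du$. Every $w_l$ is killed by $D$, and adjoining all of them gives a differential field.

If $u=p$, this construction has $D=\partial_q$. The elements $e^u$, $e^{iu}$, $\log u$ and $\arctan u$ satisfy first-order linear equations for both derivations. So every gate of an elementary score allows $D=\partial_q$.

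Let $F_j$ be the residue fields of this tower. They are algebraically closed differential fields, and $\theta\in F_m$ by Lemma B.2. Let $D_j$ be the limit of the derivation used at step $j$. It remains to examine one link $H\subset\overline{H(w)}$ with $Dw=\alpha w+\beta$. Write $H_0$ for the residue field of $H$. Algebraic extensions have algebraic residue extensions, so we only need the residue field of $H(w)$.

Suppose some $w-a$ with $a\in H$ has value outside the divisible value group of $H$. Then the terms of any polynomial in $w-a$ have distinct values, and the residue field stays $H_0$.

Otherwise, every nonzero element of $H(w)$ is an element of $H$ times a product of integer powers of units $(w-a)/b$, with $a,b\in H$. If the residue field grows, one such unit $z$ has residue $z_0\notin H_0$, which is transcendental over $H_0$. The value of a polynomial in $z$ is then the least value of its coefficients, and the residue field is $H_0(z_0)$.

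Now $Dz=\alpha'z+\beta'$ with $\alpha',\beta'\in H$. Since $Dz$ lies in the valuation ring, so do $\alpha'$ and $\beta'$. Taking limits gives a first-order linear equation for $z_0$ over $H_0$. ∎

### The equation $\psi(\theta)=p\theta+q$

In Lemmas B.4–B.6, $\psi$ is not algebraic. We consider a step $F\subset F'$ of the tower with $\theta\in F'\setminus F$, and write its derivation as $D=a\partial_p+b\partial_q$. Writing $\psi$ for $\psi(\theta)$, put
$$E=\mathbb C(\theta,\psi,\psi',\psi'',\dots),\qquad L=kE,\qquad\mu=\psi',\qquad\nu=\psi-\theta\mu,\qquad\Lambda=\partial_p-\theta\partial_q.$$
Differentiation in $\theta$ is a derivation $e\mapsto e'$ of $E$ with kernel $\mathbb C$. Implicit differentiation gives
$$\partial_qe=\frac{e'}{\mu-p},\qquad\partial_pe=\frac{\theta e'}{\mu-p},\qquad\Lambda e=0\qquad(e\in E).\tag{B.1}$$

**Lemma B.4.** (i) The kernel of $\Lambda$ in $F(\theta)$ is $\mathbb C(\theta,\psi)$, and $L=k\otimes_{\mathbb C(p,q)}E(p)$.

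(ii) There are an algebraically closed $D$-stable field $G\supseteq F$, linearly disjoint from $L$ over $k$, and an element $f\in GL\setminus G$ such that
$$Df=\alpha f+\beta,\qquad\alpha,\beta\in G.\tag{B.2}$$

*Proof.* (i) Since $\theta$ is transcendental over $F$, we may treat it as an indeterminate. Let $\partial_p^0,\partial_q^0$ act on coefficients, so that $\Lambda=\partial_p^0-\theta\partial_q^0$ on $F(\theta)$. Let $Z$ be its kernel.

The derivations $X=\partial_\theta-p\partial_q^0$ and $Y=\partial_q^0$ commute with each other and with $\Lambda$, and both kill $p$. Also $p$ is transcendental over $Z$, because $\Lambda p=1$.

Let $g\in Z$. For some $n$, the elements $\theta^i$ and $\theta^ig$ with $0\le i\le n$ are linearly dependent over $F$. So their Wronskian for $\partial_\theta=X+pY$ vanishes. This Wronskian is a polynomial in $p$ over $Z$, so we may set $p=0$ and $p=1$ in it. By (F1),
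$$g\in Z_0(\theta)\cap Z_1(\theta),\qquad\text{where }Z_j=Z\cap\ker(X+jY).$$
Again by (F1), $Z_0$ and $Z_1$ are linearly disjoint over $Z_0\cap Z_1=\mathbb C$. Since $\psi\in Z_0$ and $\psi-\theta\in Z_1$, the fields $Z_0(\theta)=Z_0(\psi-\theta)$ and $Z_1(\theta)=Z_1(\psi)$ are linearly disjoint over $\mathbb C(\theta,\psi)$. Hence $g\in\mathbb C(\theta,\psi)$.

By (F1), $F(\theta)$ and $E$ are now linearly disjoint over $\mathbb C(\theta,\psi)$. So $F(\theta)$ and $E(p)$ are linearly disjoint over $\mathbb C(p,q,\theta)$. It follows that $F$ and $E(p)$ are linearly disjoint over $\mathbb C(p,q)$. This finishes (i). It also shows that $F$ and $L$ are linearly disjoint over $k$.

(ii) Let $G=G_l$ be the last field in the chain from $F$ to $F'$ that is linearly disjoint from $L$ over $k$. It exists because some field of the chain contains $\theta$. By (F3), $z=z_l\notin G$ is algebraic over $GL$.

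Let $s_n$ be the trace of $z^n$ from $GL(z)$ to $GL$. Then $Ds_n=n\alpha_ls_n+n\beta_ls_{n-1}$. By Newton's identities, not all the $s_n$ lie in $G$. Take $f$ to be the first that does not. ∎

**Lemma B.5.** The elements $\mu,\nu$ are algebraically independent. Moreover $a\ne0$, the ratio $\rho=-b/a$ is a rational function $R(p,q)$, and $\theta=R(\mu,\nu)$.

*Proof.* If $\nu$ were algebraic over $\mathbb C(\mu)$, then so would be $\theta=-\nu'/\mu'$ and $\psi=\nu+\theta\mu$. This would make $\psi$ algebraic.

We now study the two intersection points of a nearly tangent line. Embed $E$ into $\overline E((h))$ in two ways:
$$e\mapsto e_\pm=\sum_{n\ge0}e^{(n)}\frac{(\pm h)^n}{n!}.$$
Let $\partial_\pm=\frac12(\partial\pm\partial_h)$, where $\partial$ differentiates coefficients. Then $\partial_\pm e_\pm=(e')_\pm$ and $\partial_\pm e_\mp=0$. By (F1), the images $E_+,E_-$ are linearly disjoint over $\mathbb C$. Identify $p,q$ with the slope and intercept of the chord:
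$$p=\frac{\psi_+-\psi_-}{2h},\qquad q=\psi_\pm-p\,\theta_\pm.$$
These are even series with constant terms $\mu,\nu$. Let $j:k\to\overline E$ be any $\mathbb C$-embedding with $j(p)=\mu$ and $j(q)=\nu$. By Hensel's lemma it lifts to an inclusion $k\subset\overline E[[h^2]]$ extending this identification.

Define derivations on $\overline E((h))$ by
$$\partial_q=\sum_\pm\frac{\partial_\pm}{\mu_\pm-p},\qquad\partial_p=\sum_\pm\frac{\theta_\pm\,\partial_\pm}{\mu_\pm-p}.$$
Differentiating both identities $\psi_\pm=p\theta_\pm+q$ shows that they act on $p,q$ in the usual way. By (B.1) and Lemma B.4(i), we obtain two differential $k$-embeddings $\iota_\pm:L\to\overline E((h))$.

Their images are linearly disjoint over $k$. To see this, let $\mathcal T$ be a transcendence basis of $E$ over $\mathbb C(\theta,\psi)$. Since
$$\mathbb C(\theta_+,\theta_-,\psi_+,\psi_-)=\mathbb C(p,q,\theta_+,\theta_-),$$
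the elements $\theta_+,\mathcal T_+,\theta_-,\mathcal T_-$ are algebraically independent over $k$. Now apply (F3).

The involution $\sigma:h\mapsto-h$ exchanges $\iota_+$ and $\iota_-$, and commutes with $\partial_p,\partial_q$. Since $\mu_\pm-p=\pm\psi''h+O(h^2)$, both derivations map $\overline E[[h]]$ into $h^{-1}\overline E[[h]]$. By parity they preserve $\overline E[[h^2]]$, and
$$\partial_qh=\frac1{\psi''h}+O(h),\qquad\partial_ph=\frac\theta{\psi''h}+O(h).\tag{B.3}$$

Form the domain $\mathcal A=G\otimes_k\overline E[[h]]$. It is free over $\overline E[[h]]$, and $\mathcal A/h\mathcal A=G\otimes_k\overline E$ is a domain. So the order in $h$ is a valuation on its fraction field. Extend $D$ by
$$D(g\otimes r)=Dg\otimes r+ga\otimes\partial_pr+gb\otimes\partial_qr.$$
The maps $\iota_\pm$ extend to $GL$ and commute with $D$, and their images are linearly disjoint over $G$. Hence $w=\iota_+f-\iota_-f$ is nonzero. By (B.2), $Dw=\alpha w$.

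Since $\sigma w=-w$, we can write $w=h^nr_1/r_2$ with $n$ odd and with $r_1,r_2\in G\otimes_k\overline E[[h^2]]$ of order zero. Then
$$\alpha=n\frac{Dh}h+\frac{Dr_1}{r_1}-\frac{Dr_2}{r_2},$$
so $Dh/h$ has no pole. By (B.3), $a\otimes\theta+b\otimes1=0$ in $G\otimes_k\overline E$. This forces $a\ne0$, $\rho\in k$ and $j(\rho)=\theta$.

This holds for every choice of $j$. So $\rho$ is fixed by all automorphisms of $k$ over $\mathbb C(p,q)$, and it is rational. ∎

**Lemma B.6.** The function $\psi$ solves a Jacobi equation.

*Proof.* Differentiating $\theta=R(\mu,\nu)$ and using $\nu'=-\theta\psi''$ shows that $\psi''\in\mathbb C(\mu,\nu)$. So $E=\mathbb C(\mu,\nu)$, and $L/k$ is a function field of one variable.

Rescale $D$ to $\partial_p-\rho\partial_q$. This preserves the form of (B.2). We have $[D,\partial_q]=\rho_q\partial_q$, where $\rho_q=\partial_q\rho$. The map $j:k\to\overline E$ is now an isomorphism, and it carries $D$ to $e\mapsto e'/\mu'$. Hence $k\cap\ker D=\mathbb C$.

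*Step 1: distinct solutions are independent.* Suppose there are two distinct differential $k$-embeddings of $L$ into a field. Let $C\supseteq\mathbb C$ be a subfield killed by both derivations. We claim that the images generate a field of transcendence degree at least $4$ over $C$.

Mark the images by subscripts. By (B.1), $L=k(\theta,\partial_q\theta)$, so $\theta_1\ne\theta_2$. The derivation
$$\frac{\mu_2-p}{\theta_2-\theta_1}(\partial_p-\theta_1\partial_q)$$
kills $CE_1$ and acts on $E_2$ as $e\mapsto e'$. By (F1), $E_2$ is linearly disjoint from $CE_1$ over $\mathbb C$. By symmetry, $E_1$ is linearly disjoint from $C$ over $\mathbb C$. The claim follows.

*Step 2: $D$ preserves the valuation ring of every place of $L/k$.* Let $w\in L$ be a uniformizer at a place. Both derivations extend term by term to the completion $k((w))$. If $D$ does not preserve the ring, then $Dw$ has order $1-m$ for some $m\ge2$. So $D$ lowers every nonzero order by exactly $m$. Solving term by term gives a series $s$ of order $m$ with $Ds=1$.

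Then $k((w))=k((s^{1/m}))$. Let $\tau$ multiply $s^{1/m}$ by a primitive $m$-th root of unity. It commutes with $D$.

Any $g\in G((s^{1/m}))$ with $Dg\in Gg+G$ contains only integer powers of $s$. Indeed, its lowest non-integer power $s^r$ would produce an uncancelled term $s^{r-1}$ in $Dg$. So $\tau$ fixes every such $g$.

This applies to $g=\partial_qs$, since $Dg=\rho_qg$. Hence $\tau$ also commutes with $\partial_q$. By Step 1 and (F3), $L$ and $\tau L$ are linearly disjoint over $k$. Since $G\otimes_kk((w))$ embeds in $G((w))$, we get $GL\cap G(\tau L)=G$. But $\tau$ fixes $f$ by (B.2), and $f\notin G$. This is a contradiction.

*Step 3: $D$ kills an element of $L\setminus k$.* Embed $L$ in $\overline E((h))=k((h))$ by $\iota_+$. This defines a place of $L$, since $\theta_+-\rho$ has order one. By (B.3), $Dh=O(h)$, so $D$ does not lower orders there.

By Riemann–Roch, some $y\in L\setminus k$ has its only pole at this place. Choose one whose pole has the least order. By Step 2 and minimality, $Dy=\alpha_1y+\beta_1$ with $\alpha_1,\beta_1\in k$.

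The series $y$ and $\sigma y$ are algebraically independent over $k$, by the proof of Lemma B.5. Their difference has odd order $n$. Choose a uniformizer $w$ of $k((h))$ with $w^n=y-\sigma y$. Then $Dw=(\alpha_1/n)w$. Expanding $y=\sum_ic_iw^i$ gives
$$Dc_0=\alpha_1c_0+\beta_1,\qquad Dc_i=(1-i/n)\alpha_1c_i\quad(i\ne0).$$
By algebraic independence, $c_i\ne0$ for some $i\notin\{0,n\}$. Then $y_*=(y-c_0)^{n-i}c_i^{-n}$ lies in $L\setminus k$, and $Dy_*=0$.

*Step 4: separation of variables.* Put $L_*=L\cap\ker D$. The element $g=\partial_qy_*$ is nonzero and satisfies $Dg=\rho_qg$. Take its norm to $k(y_*)$, then the leading coefficient in $y_*$, and then a root of order $[L:k(y_*)]$. This gives a nonzero $\kappa\in k$ with $D\kappa=\rho_q\kappa$.

The derivation $\delta=\kappa^{-1}\partial_q$ commutes with $D$, so it preserves $L_*$. Thus $kL_*$ is a differential field over which $L$ is algebraic. The field $\overline L$ has transcendence degree $3$ over $\mathbb C$. By (F2) and Step 1, $L$ therefore has only one embedding into $\overline L$ over $kL_*$. So $L=kL_*$. By (F1), $L$ is the fraction field of $k\otimes_{\mathbb C}L_*$.

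*Step 5: $L=k(\theta)$.* We have $\Lambda=D+(\rho-\theta)\kappa\delta$. So the derivation
$$\delta'=\frac{\Lambda}{(\rho-\theta)\kappa}$$
of $\overline L$ preserves $k(\theta)$, kills $E$, and equals $\delta$ on $L_*$. Every $k(\theta)$-embedding $\tau:L\to\overline L$ commutes with it.

Let $\mathcal K$ be the fraction field of $k\otimes_{\mathbb C}\overline L$. On it define
$$D=D\otimes1,\qquad\delta=\delta\otimes1+1\otimes\delta',\qquad\partial_q=\kappa\delta,\qquad\partial_p=D+\rho\partial_q,$$
with $\kappa$ and $\rho$ taken in the first factor. The maps $1\otimes\mathrm{id}$ and $1\otimes\tau$ on $k\otimes_{\mathbb C}L_*$ give differential $k$-embeddings of $L$ into $\mathcal K$.

Both derivations kill $1\otimes E$, and $\mathcal K$ has transcendence degree $2+1=3$ over this field. By Step 1 the two embeddings coincide, so $\tau=\mathrm{id}$. Hence $L=k(\theta)$, and Lemma B.4(i) gives $E=\mathbb C(\theta,\psi)$.

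*Step 6: the Jacobi equation.* Write $\psi'=Q(\theta,\psi)/P(\theta,\psi)$ with coprime polynomials $P,Q$, and let $n$ be their larger degree. If $n\le1$, this is (3.1) with $\ell_0=0$. Suppose $n\ge2$, and consider the polynomial
$$\Phi(\theta,p,q)=Q(\theta,p\theta+q)-pP(\theta,p\theta+q)$$
in three indeterminates. It is irreducible, since it comes from $Q-pP$ by a polynomial change of coordinates. It vanishes at $(\theta,\mu,\nu)$. Because $\mu,\nu$ are independent and $\theta\in\mathbb C(\mu,\nu)$, it has degree one in $\theta$.

The coefficient of $\theta^n$ in $\Phi$ therefore vanishes. So the degree-$n$ parts of $P,Q$ are $\theta\ell_0,\psi\ell_0$, for a nonzero form $\ell_0$ of degree $n-1$. The coefficient of $\theta^{n-1}$ is then $q\,\ell_0(1,p)$ plus a polynomial in $p$, so it is nonzero. Hence $n=2$, which gives (3.1).

In both cases, taking real or imaginary parts makes the coefficients real. ∎

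### Closed forms from projective symmetry

**Lemma B.7.** If $\psi$ solves (3.1), then KL-UCB has a closed form.

*Proof.* We may assume $\psi$ is not algebraic. Let $J$ be the $3\times3$ matrix with
$$J(1,\theta,\psi)^\top=(-\ell_0,\ell_1,\ell_2)^\top.$$
It is not scalar. The projective flow $e^{sJ}$ has the vector field $(\ell_1+\theta\ell_0,\ \ell_2+\psi\ell_0)$, which is tangent to the graph of $\psi$.

The zeros of this field are eigenvectors of $J$, so they lie on finitely many lines. Each line meets the strictly convex graph at most twice. The graph is thus a union of finitely many points and finitely many arcs $s\mapsto[e^{sJ}P_0]$.

On an arc, the three coordinates of $e^{sJ}P_0$ are linearly independent. So they span the solutions of the linear differential equation given by the characteristic polynomial of $J$. A triple root would make the graph a conic. Hence there is a simple real root. After division by its exponential, the span has a basis $1,\phi_1,\phi_2$, where $(\phi_1,\phi_2)$ is one of
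$$(e^{as},e^{bs}),\qquad(e^{as},se^{as}),\qquad(e^{as}\cos bs,\ e^{as}\sin bs).$$
In the last case $s$ ranges over a bounded interval, because the zeros of $\phi_1$ lie on one line. It follows that $\theta(s)$, $\psi$, $\psi'$ and $\psi^*$ are tame on their whole domains.

On the arc, the equation $\psi(\theta)=p\theta+q$ reads $C_1\phi_1(s)+C_2\phi_2(s)=C_0$, with each $C_i$ affine in $(p,q)$. If $C_1=C_2=0$, there is no solution. Otherwise the left side equals $C\phi(s-s_0)$, where $\phi\in\{\phi_1,\phi_2,\phi_1\pm\phi_2\}$ and $C,s_0$ are elementary in $(C_1,C_2)$. When $C_1C_2=0$, take $s_0=0$. When $C_1C_2\ne0$, take in the three cases
$$s_0=\frac{\log|C_1/C_2|}{b-a},\qquad s_0=-\frac{C_1}{C_2},\qquad s_0=\frac{\arctan(C_2/C_1)}b.$$
The solutions are those values $s_0+\phi^{-1}(C_0/C)$ that lie in the parameter interval of the arc. Only finitely many tame branches of $\phi^{-1}$ are needed. The finitely many exceptional points of the graph are tested directly.

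Comparisons now select the largest solution $\theta$. For $x\in M$, take $p=x$ and $q=r-\psi^*(x)$. Then $U(x,r)=\psi'(\theta)$ by (2.1). If $x$ is an endpoint of $M$, then $U(x,r)$ is a tame function of $r$ alone, which is a single gate. ∎
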